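# Bandits against Stateful Policies: the Optimal Logarithmic Exponent is One

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with bandit feedback loses track of a finite-state policy as soon as it stops following it. Feige, Koren and Tennenholtz (2014) showed that the regret against any fixed class of such policies is $O(T\log\log T/\log^{1/4}T)$ over $T$ rounds, and that it can be $\Omega(T/\log^{3/2}T)$. We show that the best logarithmic exponent valid for all finite classes is $1$.

Our main result is a lower bound. For every $d\ge2$, there is a fixed class of $3d$ policies with $3d$ states against which every learner suffers regret $\Omega\big(T/(d\log^{1+1/(d-1)}T)\big)$. The rewards are chosen before the game starts, and each policy reacts only to its last reward. With $(\log T)^{o(1)}$ policies and states, the bound becomes $\Omega(T/\log T)$. To show that the limiting exponent is correct, we give an efficient algorithm with regret $O(T\log(2kS)\log\log T/\log T)$ against any $k$ policies with $S$ states.

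## 1 Introduction

Many decision rules used in practice are small automata. A radio may stay on a channel until it loses two packets in a row, and a commuter may choose today's route according to yesterday's delay. Given a few such rules, one would like to earn almost as much as the best of them. Formally, an adversary fixes reward functions $r_1,\dots,r_T$. At round $t$ the learner plays an action $A_t$ and sees only $r_t(A_t)$. Each reference policy chooses its action from an internal state, which it updates using its own reward. When the learner deviates from a policy, it misses the reward that drives this update. It can then return to the policy only by guessing the state.

Feige, Koren and Tennenholtz [7] introduced this problem. For $k$ policies with $S$ states, they gave an algorithm with regret
$$O\Big(\sqrt{kS}\;\frac{T\log\log T}{\log^{1/4}T}\Big),$$
and they proved a lower bound of $\Omega(T/\log^{3/2}T)$ for $k=S=3$. The average regret thus vanishes like a power of $1/\log T$. They left open the gap between the exponents $1/4$ and $3/2$.

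In this work, we show that the answer for general finite classes is $1$. The lower bound of [7] hides a small constant difference between two reward sequences under noise. Ours uses rare intervals in which almost every policy earns a large reward, while the remaining ones see nothing unusual. Such intervals occur at every time scale. The difficulty is to make the learner miss these rewards much more often than the best policy does, with a bounded number of policies and without adapting to the learner. We achieve this by permuting the roles of the policies inside nested intervals.

**Contributions.**

- We prove a lower bound of order $T/(d\log^{1+1/(d-1)}T)$ for $k=S=3d$. Twelve policies already force regret $\Omega(T/\log^{4/3}T)$.
- We prove a lower bound of $\Omega(T/\log T)$ for $k=S=(\log T)^{o(1)}$.
- We complement these bounds with an algorithm whose logarithmic exponent is $1$. The minimax regret is therefore $T/\log^{1+o(1)}T$ whenever $k=S\to\infty$ and $\log k=(\log T)^{o(1)}$.

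For one fixed size $k=S=N$, our results determine the exponent up to an additive $O(1/N)$, and not exactly.

**Related works.** Against stateless policies, the minimax regret is of order $\sqrt T$ [2]. Finite-state predictors have long been studied under full information [6], where their states can be simulated. In policy regret [1], the memory belongs to the environment, whereas here it belongs to the comparators.

The closest work is [7]. It analyzes a two-armed relaxation, the *hidden bandit*, in which one arm may be controlled adaptively. As its authors point out, lower bounds that use this adaptivity need not transfer to stateful policies. Their own lower bound is oblivious and builds on the multi-scale random walk of [4]. Ours is also oblivious, and is proved in the original model. We take two devices from [7]: encoding the next action in the reward, and restarting from a randomly guessed policy and state.

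Our algorithm uses second-order and optimistic multiplicative weights, as in [3, 9]. Its analysis also needs the fact that a bounded sequence cannot fluctuate at many scales. This fact underlies the local repetition lemma of [7] and the work on selective prediction [5, 8].

**Notation.** We write $[n]=\{1,\dots,n\}$ and $H=\lfloor\log_2T\rfloor+1$. Other logarithms are natural. In the theorems and their proofs, $O(\cdot)$ hides only absolute constants.

## 2 Model

There are $n$ actions. Before the game, an adversary chooses $r_1,\dots,r_T:[n]\to[0,1]$. At round $t$ the learner picks $A_t\in[n]$, possibly at random, and observes $r_t(A_t)$.

A *stateful policy* with $S$ states consists of an initial state, an action map $[S]\to[n]$, and a transition map $[S]\times[0,1]\to[S]$. In each round it plays the action of its current state, and then moves according to that state and the reward received. Let $A_t^\pi$ be the action of policy $\pi$ at round $t$ when it is followed from the start. The learner knows $T$ and a class $\Pi$ of policies. Its regret is
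$$\max_{\pi\in\Pi}\sum_{t=1}^T r_t(A_t^\pi)-\mathbb E\sum_{t=1}^T r_t(A_t).$$

The minimax regret of $\Pi$ is the infimum of this quantity over learners, after taking the supremum over reward sequences. We denote by $R_T(k,S)$ the supremum of the minimax regret over all $n$ and all classes of at most $k$ policies with at most $S$ states. It is nondecreasing in $k$ and $S$.

**Example 1 (Adversarial bandits).** A policy with one state always plays the same action. Taking $S=1$ gives the usual adversarial bandit problem.

**Example 2 (Reactive policies).** A *reactive* policy [7] is given by an initial action and a map from the last reward to the next action. It is a stateful policy with $S=n$. Our lower bounds use reactive policies that differ only in their initial action.

## 3 Regret Analysis

We first pass from policies to a game in which the player follows one of several anonymous reward sequences (Proposition 1). We then construct random sequences on which every player misses many rewards (Proposition 2), while one fixed sequence misses few (Proposition 3). This gives the lower bounds (Theorem 1). An upper bound (Theorem 2) then identifies the exponent (Corollary 1). Proofs not given here are in Appendix A.

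### 3.1 Reduction

The *token game* is specified by a set $\Omega$ of $N\ge2$ tokens and a table of bits $b_t(i)$, for $t\in[T]$ and $i\in\Omega$. The player holds a token $I_t$ whose identity it does not see. The first token $I_1$ is uniform. In each later round, the player either *stays*, so that $I_t=I_{t-1}$, or *switches*, so that $I_t$ is uniform on $\Omega\setminus\{I_{t-1}\}$. It observes only $b_t(I_t)$.

**Proposition 1.** *For each $N\ge 2$ there is a class $\Pi_N$ of $N$ reactive policies over $N$ actions with the following property. Suppose that a random table $b$ and a token $i^*$ satisfy*
$$\mathbb E\sum_{t=1}^T\big(b_t(i^*)-b_t(I_t)\big)\ge\Delta$$
*for every deterministic player. Then every learner has regret at least $\Delta/2$ against $\Pi_N$ on some fixed reward sequence.*

*Proof.* Draw uniform bijections $\sigma_1,\dots,\sigma_{T+1}:\Omega\to[N]$, independently of each other and of $b$. Set
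$$r_t(\sigma_t(i))=\frac{b_t(i)}2+\frac{\sigma_{t+1}(i)-1}{2N}.$$
This number determines both $b_t(i)$ and $\sigma_{t+1}(i)$. The policies of $\Pi_N$ play the action encoded in their last reward, and there is one policy for each initial action. The policy that starts with $\sigma_1(i^*)$ plays $\sigma_t(i^*)$ at every round $t$.

For a learner, put $I_t=\sigma_t^{-1}(A_t)$ and $\Lambda_{t+1}=\sigma_{t+1}(I_t)$. Then $I_1$ is uniform. Condition on $b$, on $\sigma_1,\dots,\sigma_t$, and on the learner's coins. The label $\Lambda_{t+1}$ is uniform. Given this label as well, $A_{t+1}$ is determined. The token $I_{t+1}$ equals $I_t$ if $A_{t+1}=\Lambda_{t+1}$, and is otherwise uniform on $\Omega\setminus\{I_t\}$.

Hence $(b,I_1,\dots,I_T)$ has the law produced by a randomized player of the token game, who simulates the learner and generates the labels itself. Such a player is a mixture of deterministic ones. The second term of the reward has the same mean for the learner and for the token $i^*$. The regret, averaged over the reward sequence, is therefore at least $\Delta/2$. ∎

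### 3.2 Lower Bound

**A naive construction.** We begin with an informal description. Turn each dyadic interval into a *trap* with a small probability $q$. In the first half of a trap, all tokens pay $0$. In the second half, all tokens pay $1$, except for one that keeps paying $0$. A player who picked up that token in the first half has no sign that anything has changed. Switching does not remove the risk, because the switch itself may fall in the first half of another trap.

The problem is the choice of the excluded token. If it is uniform, all tokens miss rewards equally often, and none is a good comparator. If it always comes from a fixed subset, the player can recognize that subset, since every long interval contains many short traps on which to test its token.

**A refined construction.** We arrange the tokens in $d$ ranks and always take the excluded token from the last rank. For the duration of the trap, that token assumes a role in a random rank, so that shorter traps do not expose it. To make room for it, a few other tokens move one step toward the last rank. A token of the first rank can then be excluded only under $d$ nested traps.

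Formally, partition $\Omega$ into ranks $\Omega_1,\dots,\Omega_d$, each with at least three tokens. Let $\nu$ be a distribution on pairs $(\tau,F)$, where $\tau$ is a permutation of $\Omega$ and $F\subseteq\Omega$. We call $\nu$ a *$\gamma$-trap law* if the following hold.

- **(T1)** For every transposition $\kappa$ of two tokens of the same rank, $(\kappa\tau\kappa,\kappa(F))$ has the same law as $(\tau,F)$.
- **(T2)** Almost surely, $\tau^{-1}(F)\subseteq\Omega_d$ and $\operatorname{rank}(\tau(i))\le\operatorname{rank}(i)+1$ for all $i$.
- **(T3)** For all distinct $e,f\in\Omega$, we have $\nu\{\tau(e)=e,\ f\in F\}\ge\gamma$.

**Example 3 (One cycle).** Give each rank three tokens, so that $N=3d$. Draw $r$ uniformly in $[d]$, and draw independent uniform tokens $u_j\in\Omega_j$ for $r\le j\le d$. Let $\tau$ be the cycle
$$u_r\to u_{r+1}\to\dots\to u_d\to u_r,$$
and let $F=\{u_r\}$. Properties (T1) and (T2) are immediate. We have $u_r=f$ with probability $1/(3d)$. Given this, a token $e\ne f$ is off the cycle with probability at least $2/3$. Thus (T3) holds with $\gamma=2/(9d)$.

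**Example 4 (Many cycles).** Let $|\Omega_j|=2^{j+1}$, so that $N=2^{d+2}-4$. Let $\tau$ be a product of disjoint cycles of the form above, with $2^{r-1}$ cycles starting at rank $r$ for each $r\in[d]$. Rank $j$ must supply tokens to $2^j-1$ cycles. It does so through a uniformly random injection, independently of the other ranks. Let $F$ be the set of starting tokens of the cycles. Again (T1) and (T2) hold. A token $f$ lies in $F$ with probability $1/4$. Given this, any other token lies on no cycle with probability at least $1/2$. Thus (T3) holds with $\gamma=1/8$.

We now define the table. Let $T_0=2^{H-1}$, so that $T/2<T_0\le T$, and set all bits after round $T_0$ to zero. A *node* is a dyadic subinterval of $[T_0]$, so each round of $[T_0]$ lies in exactly $H$ nodes. By convention, the second half of a one-round node is the node itself.

Mark each node independently with probability $q$. Give each marked node $v$ an independent pair $(\tau_v,F_v)\sim\nu$. For a round $t$, let $v_1\supset\dots\supset v_z$ be the marked nodes containing $t$. We call $t$ *clear* if $z=0$. We call $t$ *live* if $z\ge1$ and $t$ lies in the second half of the innermost node $v_z$. Set
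$$
b_t(i)=
\begin{cases}
1&\text{if $t$ is live and }\ \tau_{v_z}\circ\dots\circ\tau_{v_1}(i)\notin F_{v_z},\\
0&\text{otherwise.}
\end{cases}
\tag{1}
$$
Only the innermost trap pays. As a result, switching inside a short trap does not reveal whether a longer one is in its second half.

**Proposition 2 (Every player misses rewards).** *Let $\nu$ be a $\gamma$-trap law and let $0<q\le 1/(2H)$. For every deterministic player and every $t\le T_0$,*
$$\mathbb P\big(t\text{ is live and }b_t(I_t)=0\big)\ge\frac{\gamma q}{4}.$$

**Proposition 3 (The first rank rarely misses rewards).** *For every $i^*\in\Omega_1$ and every $t\le T_0$,*
$$\mathbb P\big(t\text{ is live and }b_t(i^*)=0\big)\le\frac{(qH)^d}{d!}.$$

*Proof.* On this event, (T2) shows that $\tau_{v_{z-1}}\circ\dots\circ\tau_{v_1}(i^*)$ has rank $d$. Each permutation increases the rank by at most one, so $z\ge d$. The probability that at least $d$ of the $H$ nodes containing $t$ are marked is at most $\binom Hd q^d\le(qH)^d/d!$. ∎

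The first bound is linear in $q$, and the second has degree $d$. Tuning $q$ gives our main result.

**Theorem 1.** *Let $T\ge2$.*

*(i) For every $d\ge2$, the minimax regret of $\Pi_{3d}$ is at least*
$$\frac{T}{5184\,d\,H^{1+1/(d-1)}}.$$

*(ii) There is $N=(\log T)^{o(1)}$ for which the minimax regret of $\Pi_N$ is at least $T/(512H)$.*

The class in part (i) does not depend on $T$. For $d=3$ the bound has the exponent $3/2$ of [7], and every $d\ge4$ improves on it.

### 3.3 The Optimal Exponent

The next result shows that no finite class can bring the exponent below $1$.

**Theorem 2.** *For $T\ge 256$ and every class of at most $k$ policies with at most $S$ states, Algorithm 1 has regret*
$$O\Big(\log(2kS)\,\frac{T\log\log T}{\log T}\Big).$$

Let $\alpha(N)$ be the supremum of the numbers $\alpha$ for which $R_T(N,N)\log^\alpha T/T$ stays bounded as $T\to\infty$. The results of [7] give $1/4\le\alpha(N)\le3/2$ for $N\ge3$.

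**Corollary 1.** *For every $N\ge6$,*
$$1\le\alpha(N)\le1+\frac1{\lfloor N/3\rfloor-1}.$$
*In particular, $\inf_N\alpha(N)=1$. Moreover, if $N=N(T)\to\infty$ and $\log N=(\log T)^{o(1)}$, then*
$$R_T(N,N)=\frac{T}{(\log T)^{1+o(1)}}.$$

**Remark 1 (Polylogarithmic classes).** Suppose that $N\ge3\lceil\log\log T\rceil$ and that $N$ is at most a fixed power of $\log T$. Apply Theorem 1(i) with $d=\lceil\log\log T\rceil$, together with Theorem 2. Up to constants, $R_T(N,N)$ then lies between $T/(\log T\log\log T)$ and $T(\log\log T)^2/\log T$.

## 4 Algorithm

The algorithm divides time into *runs*. A run guesses a policy and its current state, and follows this guess through windows of increasing length. After each window, a coin decides whether the run continues. The coin favors runs whose rewards are high compared with a threshold for that window. The thresholds are adjusted so that about one run in $K$ passes each coin.

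Let $m$ be the largest integer with $m^{4m}\le T$. Then $m\ge2$ and $m=\Theta(\log T/\log\log T)$. For $j\in[m]$, set
$$K=m^4,\qquad \beta=\frac1m,\qquad \ell_j=jK^{j-1},\qquad \eta_j=\frac{j}{4m}.$$

**Algorithm 1.** Initialize $\theta_1=\dots=\theta_m=0$. Repeat the following run until round $T$.

1. Draw a policy and one of its states, uniformly among all such pairs. Set $Y_0=0$.
2. For $j=1,\dots,m$:
   - Follow the drawn policy from its current state for $\ell_j$ rounds. These rounds form *window $j$*. Let $Y_j$ be their average reward.
   - Compute
   $$w_j=\frac{1+\eta_j(Y_j-Y_{j-1})}{1-\eta_j(Y_j-\theta_j)},$$
   and then update $\theta_j\leftarrow\theta_j+\beta(w_j-1)$.
   - Toss *coin $j$*, which succeeds with probability $w_j/K$. End the run if the coin fails or if $j=m$.

The algorithm stores $m$ thresholds and simulates one policy at a time. To see that it is well defined, suppose that $\theta_j\in[-1,2]$. The denominator of $w_j$ then lies in $[1/2,3/2]$, so $w_j\in[1/2,5/2]$ and $w_j/K$ is a probability. Also,
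$$w_j-1=\frac{\eta_j\,(2Y_j-Y_{j-1}-\theta_j)}{1-\eta_j(Y_j-\theta_j)}.$$
The new threshold is thus a convex combination of $\theta_j$ and $2Y_j-Y_{j-1}$, and it stays in $[-1,2]$.

## 5 Conclusions and open problems

The best logarithmic exponent for competing with all finite classes of stateful policies is $1$, and reactive policies with oblivious rewards suffice to approach it. Three questions remain:

- Is $\alpha(N)>1$ for every fixed $N$? For $N=3$, we only know that $1\le\alpha(3)\le3/2$.
- Which factors of $\log\log T$ in Remark 1 are necessary?
- Does Theorem 1 hold with a number of actions independent of $d$?

## Appendix A: Technical Proofs

### A.1 Proof of Proposition 2

Fix the player and the round $t$. We start from outcomes in which $t$ is clear, and insert a trap without changing anything the player has seen.

**Outcomes.** An outcome consists of a marking $\omega$, which includes the pairs $(\tau_v,F_v)$, and a token sequence $I_1,\dots,I_t$. Its *record* consists of the bits $b_u(I_u)$ for $u\le t$, together with the set
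$$Z=\{2\le u\le t:\ I_u\ne I_{u-1}\}.$$
A record is *consistent* if $Z$ is exactly the set of rounds up to $t$ at which the player switches when shown these bits. An outcome has probability
$$\mathbb P(\omega)\,N^{-1}(N-1)^{-|Z|} \tag{2}$$
if its record is consistent, and probability zero otherwise. A transformation that preserves the record therefore changes only the factor $\mathbb P(\omega)$.

**Good and bad outcomes.** Consider an outcome in which $t$ is clear. No marked node contains $t$. Hence $[t]$ is partitioned into *cells* of two kinds: maximal marked nodes, and single clear rounds. Every cell is a node, and the last cell is $\{t\}$. The *exit token* of a cell is the token held in its last round.

Let $f=I_t$. Let $C$ be the earliest cell such that $C$ and all later cells have exit token $f$. Let $v$ be the smallest node containing both $C$ and $t$, and let $s$ be its first round. Since $t$ is clear, neither $v$ nor any node containing it is marked.

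Either $C=v=\{t\}$, or $C$ lies in the first half of $v$ and $t$ lies in the second half. In both cases,
$$I_u=f\quad\text{for every clear round $u\le t$ in the second half of $v$.} \tag{3}$$
Call the outcome *good* if $s=1$ or $I_{s-1}\ne f$, and *bad* otherwise.

**Step 1: good outcomes are at least as likely as bad ones.** Take a bad outcome, and let $a$ be the first round of $C$. Since $a\ge s>1$, there is a cell just before $C$. Its exit token $p=I_{a-1}$ differs from $f$, by the choice of $C$.

The rank of $f$ has at least three tokens. Let $c$ be the first of them outside $\{f,p\}$, in a fixed ordering of $\Omega$, and let $\kappa$ transpose $f$ and $c$. Transform the outcome as follows:

- replace $I_u$ by $\kappa(I_u)$ for $a\le u\le t$;
- replace $(\tau_y,F_y)$ by $(\kappa\tau_y\kappa,\kappa(F_y))$ for each marked node $y\subseteq[a,t]$.

All marked nodes containing a round $u\le t$ lie inside the cell of $u$. For $u<a$, nothing relevant to (1) has changed. For $a\le u\le t$, the composed permutation is conjugated by $\kappa$, while the held token and the excluded set are both mapped by $\kappa$. So every observed bit is unchanged. The set $Z$ is also unchanged, because $\kappa$ is a bijection that fixes $I_{a-1}$. By (T1) and (2), the new outcome has the same probability as the old one.

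The cells have not changed. The cell $C$ and all later cells now have exit token $c$, and the preceding cell still has exit token $p\ne c$. The new outcome therefore has the same $C$, $v$ and $s$. Since $s-1<a$, it still has $I_{s-1}=f$, whereas now $I_t=c$. It is good.

The transformation is injective. From its image we can read off $C$ and $s$, recover $\kappa$ as the transposition of $I_{s-1}$ and $I_t$, and undo the changes. It follows that
$$\mathbb P(\text{good})\ge\tfrac12\,\mathbb P(t\text{ is clear})\ge\tfrac12(1-qH)\ge\tfrac14. \tag{4}$$

**Step 2: inserting a trap.** Take a good outcome. Call a pair $(\tau,F)$ *admissible* if $f\in F$ and, in case $s>1$, the permutation $\tau$ fixes $I_{s-1}$. By (T3), the admissible pairs have $\nu$-probability at least $\gamma$. For each admissible pair, transform the outcome as follows:

- mark $v$ with $(\tau,F)$;
- replace $I_u$ by $\tau^{-1}(I_u)$ for $s\le u\le t$.

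The set $Z$ is unchanged, because $\tau^{-1}$ is a bijection that fixes $I_{s-1}$ when $s>1$. Rounds before $s$ lie outside $v$, so their bits are unchanged. For $s\le u\le t$ there are three cases.

1. The round $u$ was not clear. Its innermost marked node is unchanged, and $v$ is its new outermost one. The added permutation $\tau$ in (1) cancels the $\tau^{-1}$ applied to the token, so the bit is unchanged.
2. The round $u$ was clear and lies in the first half of $v$. It is not live, so the bit is still $0$.
3. The round $u$ was clear and lies in the second half of $v$. It is now live. By (3), the held token is $\tau^{-1}(f)$, whose image under $\tau$ lies in $F$. The bit is still $0$.

The record is thus preserved. By (2), the probability of the outcome is multiplied by $q\,\nu(\tau,F)/(1-q)$. The round $t$ falls under case 3, so in the new outcome $t$ is live and $b_t(I_t)=0$.

The new outcome determines both the original outcome and the pair $(\tau,F)$, since $v$ is now the only marked node containing $t$. Summing over good outcomes and their admissible pairs therefore counts no outcome twice. With (4), this gives
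$$\mathbb P\big(t\text{ is live and }b_t(I_t)=0\big)\ge\frac{q}{1-q}\,\gamma\,\mathbb P(\text{good})\ge\frac{\gamma q}4 .\qquad\blacksquare$$

### A.2 Proof of Theorem 1

Fix $i^*\in\Omega_1$. All bits vanish on rounds that are not live. By Propositions 2 and 3, every deterministic player satisfies, for $t\le T_0$,
$$\mathbb E\big[b_t(i^*)-b_t(I_t)\big]\ge\delta:=\frac{\gamma q}4-\frac{(qH)^d}{d!}.$$
When $\delta>0$, Proposition 1 gives minimax regret at least $T_0\delta/2\ge T\delta/4$.

For (i), use Example 3 with $q=\frac1{36}H^{-d/(d-1)}$, which is at most $1/(2H)$. Then $\gamma q/4=q/(18d)$, and
$$\frac{(qH)^d}{d!}=\frac{q}{36^{d-1}\,d!}\le\frac q{36d}.$$
Hence $\delta\ge q/(36d)=H^{-d/(d-1)}/(1296\,d)$, which gives the claim.

For (ii), use Example 4 with $q=1/(2H)$, and let $d$ be the smallest integer with $2^d\,d!\ge128H$. Then
$$\delta=\frac1{64H}-\frac1{2^d\,d!}\ge\frac1{128H}.$$
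Since $d=o(\log H)$, we have $N=2^{d+2}-4=(\log T)^{o(1)}$. ∎

### A.3 Proof of Theorem 2

We may assume that $m$ exceeds a large absolute constant, since the regret is always at most $T$. We will show that the regret is $O(T\log(2kS)/m)$.

**Setup.** Set all rewards outside $[T]$ to zero, and let the last run finish even if it goes beyond round $T$. Put $L_0=0$ and $L_j=\ell_1+\dots+\ell_j$. We have $L_j\le2\ell_j$ and $K^m\le T$. The windows of all runs therefore partition an interval $[T']$ with
$$T\le T'\le T+2T/m^3\le2T.$$

Let $x_t$ be the reward of the best policy at round $t$. For $s\in\mathbb Z$, define $X_0(s)=0$ and
$$X_j(s)=\frac1{\ell_j}\sum_{u=L_{j-1}}^{L_j-1}x_{s+u},\qquad D_j(s)=\big(X_j(s)-X_{j-1}(s)\big)^2 .$$
When $s$ increases by one, $X_j$ changes by at most $1/\ell_j$. For $j\ge2$, $D_j$ changes by at most $4/\ell_{j-1}$.

For a run starting at round $s$, we write $X_j$ and $D_j$ for these values at $s$. We write $\theta_j$ for the threshold at the start of the run, which is also the value used to compute $w_j$. For a quantity $G$ attached to runs and for $1\le j\le m+1$, let
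$$\langle G\rangle_j=K^{j-1}\,\mathbb E\sum_{\text{runs whose first $j-1$ coins succeed}}G .$$
If $G$ is determined before coin $j$ is tossed, then
$$\langle G\rangle_{j+1}=\langle w_jG\rangle_j. \tag{5}$$
Since $\ell_j=4m\,\eta_jK^{j-1}$, the regret equals
$$4m\sum_{j=1}^m\eta_j\langle X_j-Y_j\rangle_j. \tag{6}$$

We need two lemmas. The first shows that the coins introduce almost no bias in quantities that vary slowly from run to run.

**Lemma 1.** *Let $j\le m+1$. Suppose that $G$ is determined at the start of each run, that $|G|\le2$, and that the total variation of $G$ along the sequence of runs is at most $4T/K^{j-1}$. Then*
$$|\langle G\rangle_i-\langle G\rangle_1|\le24T/m^3\qquad\text{for all }i\le j.$$

*Proof.* Fix $h<j$ and list the runs that reach window $h$. In each of them, $w_h-1$ equals the increment of $\theta_h$ divided by $\beta$. This threshold starts at $0$, changes only in the listed runs, and is bounded by $2$ in absolute value. Summation by parts over the listed runs gives
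$$\Big|\sum(w_h-1)G\Big|\le\frac2\beta\Big(2+\frac{4T}{K^{j-1}}\Big)\le\frac{12\,mT}{K^{j-1}}.$$
By (5), $|\langle G\rangle_{h+1}-\langle G\rangle_h|\le12\,mTK^{h-j}$. The sum of these bounds over $h<j$ is at most $24\,mT/K=24T/m^3$. ∎

The lemma applies with index $j$ to $G=X_j$. It also applies with index $j$ to $G=\theta_j$, because at most $2T/\ell_j$ runs change $\theta_j$, each by at most $1$.

Let $M=\langle1\rangle_1$ be the expected number of runs. We have $\sum_{j\le m} j\langle1\rangle_j=\mathbb E\,T'$. Applying Lemma 1 to $G=1$ gives, for large $m$,
$$\frac{T}{m^2}\le M\le\frac{3T}{m^2},\qquad\langle1\rangle_j\le2M\quad\text{for all }j\le m+1. \tag{7}$$

**Lemma 2.** $\displaystyle\sum_{j=1}^m\eta_j^2\langle D_j\rangle_1=O(T/m^2)$.

*Proof.* Let $V_j=\sum_{s\in\mathbb Z}D_j(s)$. The map $x\mapsto X_j$ has Fourier multiplier
$$\varphi_j(\xi)=\frac1{\ell_j}\sum_{u=L_{j-1}}^{L_j-1}e^{\mathrm iu\xi}.$$
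For $0<|\xi|\le\pi$, we have $|\varphi_j-1|\le2\ell_j|\xi|$ and $|\varphi_j|\le\pi/(\ell_j|\xi|)$. Thus, for $j\ge2$,
$$|\varphi_j-\varphi_{j-1}|\le\min\Big\{2,\ 4\ell_j|\xi|,\ \frac{2\pi}{\ell_{j-1}|\xi|}\Big\}.$$
The terms with $\ell_j|\xi|\le1$ are dominated by a geometric series, and so are those with $\ell_{j-1}|\xi|\ge1$. At most one index remains. Hence $\sum_{j\ge2}|\varphi_j-\varphi_{j-1}|^2=O(1)$ uniformly in $\xi$. Parseval's identity then gives $\sum_{j\ge2}V_j=O(T)$.

Fix $j\ge3$. If a round $t$ lies in one of the first $j-2$ windows of a run starting at $s$, then $t-s\le2\ell_{j-2}$, and so $|D_j(t)-D_j(s)|\le8/K$. Since all windows are disjoint,
$$\sum_{i=1}^{j-2}i\,\langle D_j\rangle_i\le V_j+\frac{16T}K.$$
Lemma 1 applies to $D_j$ with index $j-1$. Using $\sum_{i\le j-2}i\ge j^2/9$, we obtain
$$j^2\langle D_j\rangle_1\le9V_j+\frac{144T}K+\frac{24j^2T}{m^3}.$$
For $j\le2$, we have $j^2\langle D_j\rangle_1\le4M$. Summing over $j$ gives $\sum_jj^2\langle D_j\rangle_1=O(T)$, which proves the lemma. ∎

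We now bound (6) by comparing both $X_j$ and $Y_j$ with $\theta_j$.

**The best policy against the thresholds.** Condition on the past at the start of a run. With probability at least $1/(kS)$, the run draws the best policy in its correct state. In that case $Y_j=X_j$ in every window it reaches. All $m$ coins then succeed with probability $K^{-m}\prod_jw_j^*$, where
$$w_j^*=\frac{1+\eta_j(X_j-X_{j-1})}{1-\eta_j(X_j-\theta_j)}.$$
By (7), it follows that $\big\langle\prod_jw_j^*\big\rangle_1\le kS\,\langle1\rangle_{m+1}\le2kSM$. The functional $\langle\cdot\rangle_1/M$ is an expectation, so Jensen's inequality gives
$$\Big\langle\sum_{j=1}^m\log w_j^*\Big\rangle_1\le M\log(2kS).$$

For $|z|\le1/2$, we have $\log(1+z)\ge z-z^2$ and $-\log(1-z)\ge z$. Therefore
$$\log w_j^*\ge\eta_j(X_j-\theta_j)+\eta_j(X_j-X_{j-1})-\eta_j^2D_j.$$
The $\eta_j$ are increasing and at most $1/4$, so summation by parts gives $\sum_j\eta_j(X_j-X_{j-1})\ge-1/4$. With (7) and Lemma 2, this yields
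$$\sum_{j=1}^m\eta_j\langle X_j-\theta_j\rangle_1\le O\Big(\frac{T\log(2kS)}{m^2}\Big).$$
By Lemma 1, replacing $\langle\cdot\rangle_1$ by $\langle\cdot\rangle_j$ changes each term by $O(T/m^3)$. Hence
$$\sum_{j=1}^m\eta_j\langle X_j-\theta_j\rangle_j\le O\Big(\frac{T\log(2kS)}{m^2}\Big). \tag{8}$$

**The thresholds against the learner.** The definition of $w_j$ can be rearranged as
$$\eta_j(\theta_j-Y_j)=\eta_j(w_jY_j-Y_{j-1})+(1-w_j)(1+\eta_j\theta_j). \tag{9}$$
We apply $\langle\cdot\rangle_j$ to both sides and sum over $j$. By (5), the first term on the right contributes
$$\sum_{j=1}^m\eta_j\big(\langle Y_j\rangle_{j+1}-\langle Y_{j-1}\rangle_j\big)\le\eta_m\langle Y_m\rangle_{m+1}\le\frac M2,$$
because the $\eta_j$ are increasing and the rewards are nonnegative.

For the second term, let $\psi_j(\theta)=\theta+\eta_j\theta^2/2$, and let $\theta_j'=\theta_j+\beta(w_j-1)$ be the updated threshold. Then
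$$(1-w_j)(1+\eta_j\theta_j)=\frac{\psi_j(\theta_j)-\psi_j(\theta_j')}\beta+\frac{\eta_j\beta(w_j-1)^2}2.$$
The last summand is at most $\beta$. The first telescopes over the runs that reach window $j$. Its sum is at most $1/\beta$, since $\psi_j(0)=0$ and $\psi_j\ge-1$ on $[-1,2]$. The second term of (9) thus contributes at most
$$\sum_{j=1}^m\Big(\frac{K^{j-1}}\beta+\beta\langle1\rangle_j\Big)\le\frac{2T}{m^3}+2M.$$
By (7), we conclude that
$$\sum_{j=1}^m\eta_j\langle\theta_j-Y_j\rangle_j\le O(T/m^2). \tag{10}$$

Adding (8) and (10), and substituting in (6), bounds the regret by $O(T\log(2kS)/m)$. ∎

### A.4 Proof of Corollary 1

Theorem 2 gives $\alpha(N)\ge1$ for every $N$. The upper bound on $\alpha(N)$ follows from Theorem 1(i) with $d=\lfloor N/3\rfloor$ and the monotonicity of $R_T$.

Now let $N\to\infty$ with $\log N=(\log T)^{o(1)}$. Theorem 2 gives $R_T(N,N)\le T/(\log T)^{1-o(1)}$. For each fixed $d\ge2$, we eventually have $N\ge3d$, so Theorem 1(i) gives
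$$R_T(N,N)\ge T/(\log T)^{1+1/(d-1)+o(1)}.$$
Since $d$ is arbitrary, the claim follows. ∎
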